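\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\SVD}{SVD}
\newcommand{\ten}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Risk}{\mathfrak R}
\newcommand{\tI}{{\tilde I}}

\title{Minimax optimal subspace transfer\\ with a weighted functional Tucker decomposition}
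\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A functional Tucker decomposition (FTD) is fitted on one set of sampling points and can be evaluated on another. The error bound of Steidle, De Jonghe and Ishteva for this transfer assumes noiseless data and exact knowledge of the core and the discrete factors. We remove these assumptions and determine the minimax transfer error up to absolute constants, for every positive definite kernel, design set, transfer domain, multilinear rank and noise level. The answer is a one-dimensional minimization involving the eigenvalues of an explicit matrix. It is attained by an FTD whose data term is weighted by the positive part of that matrix. Given rough estimates of the discrete subspaces, one sweep of orthogonal iteration satisfies the same bound with a larger constant. For noiseless data we obtain the exact constant, which for Sobolev kernels improves the earlier bound by a power of the number of design points.
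\end{abstract}

\section{Introduction}

Many multiway datasets, such as hyperspectral images or panels of time series, have a mode that samples a continuous variable. A decomposition that represents this mode by functions can be evaluated where nothing was measured. Steidle, De Jonghe and Ishteva \cite{SDI} use this to carry a subspace model from a design set $I$ to a transfer domain $\tI$. Their functional Tucker decomposition (FTD) takes the continuous factor from a reproducing kernel Hilbert space (RKHS) $\HH$. At the tensor level, their main theorem reads
\begin{equation}\label{eq:old}
 \|\widehat{\ten T}_\tI-\ten T^*_\tI\|\le\sqrt{|\tI|\,\mu_s}\;P^{\max}_{\mathcal K,\lambda/\mu_1}(\tI,I)\,\|\mb C^*\|_\HH .
\end{equation}
Here $\mb C^*$ is the true continuous factor, $\mu_1$ and $\mu_s$ are the smallest and largest squared singular values of the mode-$3$ unfolding of the core, and $P^{\max}$ is the maximum of a regularized power function on $\tI$. The bound describes one update of the continuous factor, computed from noiseless data with the true core and the true discrete factors. It leaves open how well a decomposition estimated from data transfers, and how well any method can do.

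Other guarantees for low-rank RKHS models address different questions. Han, Shi and Zhang \cite{HSZ} estimate the components of an incoherent functional CP model from a uniformly random grid. Liu et al.\ \cite{PhysFTM} bound the error of an RKHS Tucker estimator under the distribution that generated the sampling points. See also \cite{WangZhou} for reduced-rank kernel ridge regression and \cite{Tang} for a functional Tucker model of dynamic networks. Two special cases of the transfer problem are well understood. The first is that of a single function. Optimal recovery theory treats exact data and bounded errors \cite{GW,MM}, and for Gaussian noise the minimax risk over an ellipsoid is known up to constants \cite{Pinsker,JN,LHL,PWX,LZCF}. These results do not cover rank constraints. The second case is a tabular low-rank tensor with $\tI=I$ and no smoothness, where the risk is of the order of the noise variance times the number of parameters \cite{ZX,LRYZ}.

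In this work we solve the transfer problem with rank and smoothness constraints together. Suppose that the truth has RKHS norm at most $R$, and that its samples carry Gaussian noise of variance $\sigma^2$ and a further perturbation of norm at most $\delta$. We prove that the minimax mean squared error on $\tI$ equals
\[
 \inf_t\ \big\{\,tR^2+\delta^2\|\Om_t\|_2+\sigma^2V(\Om_t)\,\big\}
\]
up to absolute constants. The matrix $\Om_t$ is given in closed form by the kernel on $I\cup\tI$, and $V$ is a weighted sum of eigenvalues whose weights depend only on the dimensions and ranks. The result has no logarithmic factors and needs no condition on eigenvalue decay, incoherence, signal strength or the position of $\tI$. The upper bound is attained by an FTD weighted by $\Om_t$. We also give the exact worst-case error of the update analyzed in \cite{SDI}, and show that under noise this update can miss the minimax risk by an unbounded factor.

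Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:wftd} presents the weighted FTD, an algorithm and the main theorems, and Section~\ref{sec:examples} works out two examples. The longer proofs are in the appendices.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Tensors and Tucker decomposition}

We write $[n]=\{1,\dots,n\}$, $\mb X_{(i)}$ for the mode-$i$ unfolding of a tensor $\ten X$, and $\bullet_i$ for the mode-$i$ product. The Euclidean or Frobenius norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_2$. A matrix is called orthonormal if its columns are, and $\SVD_j(\mb X)$ is an orthonormal matrix of $j$ leading left singular vectors of $\mb X$.

Let $\mathcal M$ be the set of tensors in $\RR^{m\times n\times p}$ whose unfoldings have ranks at most $q\le m$, $r\le n$ and $s\le p$. These are the tensors $[\![\ten G;\mb A,\mb B,\mb C]\!]=\ten G\bullet_1\mb A\bullet_2\mb B\bullet_3\mb C$ with core $\ten G\in\RR^{q\times r\times s}$. The rank of one unfolding never exceeds the product of the other two. After lowering redundant ranks and possibly exchanging the first two modes, we may therefore assume
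\begin{equation}\label{eq:ranks}
 1\le r\le q\le rs,\qquad s\le qr,\qquad\text{and we set}\quad\kappa:=\lfloor q/r\rfloor\in[s].
\end{equation}
For a positive semidefinite $\Om\in\RR^{p\times p}$ with eigenvalues $\omega_1\ge\dots\ge\omega_p$, put $\omega_{p+1}=0$ and
\begin{equation}\label{eq:V}
 V(\Om):=\underbrace{nr\,\omega_1}_{v_1}
 +\underbrace{mr\sum_{h\le\kappa}\omega_h}_{v_2}
 +\underbrace{qr\sum_{h\le s}\omega_h}_{v_3}
 +\underbrace{s\sum_{h\le p}\omega_h}_{v_4}.
\end{equation}

\subsection{Reproducing kernel Hilbert spaces (RKHS)}

Let $\mathcal K$ be a positive semidefinite kernel on an arbitrary set, with RKHS $\HH$. Fix a design set $I=\{x_1,\dots,x_p\}$ and a transfer domain $\tI$ of $\tilde p$ points. The vectors of values of $f$ on these sets are $f(I)$ and $f(\tI)$. The kernel matrices on $I\times I$, $\tI\times I$ and $\tI\times\tI$ are $\mb K$, $\mb K_\times$ and $\mb K_\tI$, and we take $\mb K$ to be invertible. Let $\mb k(\cdot)=(\mathcal K(\cdot,x_h))_{h\in[p]}$ and let $\HH_I$ be the span of its entries. Then $\HH_I^\perp$ consists of the functions that vanish on $I$.

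For $\lambda\ge0$, the error of noiseless kernel ridge regression on $\tI$ is the operator
\[
 L_\lambda f=f(\tI)-\mb K_\times(\mb K+\lambda\mb I)^{-1}f(I).
\]
By the reproducing property, the \emph{power matrix} $\mb P_\lambda:=L_\lambda L_\lambda^*$ is
\begin{equation}\label{eq:power}
 \mb P_\lambda=\mb K_\tI-\mb K_\times\big[(\mb K+\lambda\mb I)^{-1}+\lambda(\mb K+\lambda\mb I)^{-2}\big]\mb K_\times\tp
 =\mb P_0+\lambda^2\mb K_\times\mb K^{-1}(\mb K+\lambda\mb I)^{-2}\mb K_\times\tp .
\end{equation}
Its diagonal holds the squared values of the power function in \eqref{eq:old}. With $\tau_\lambda:=\|\mb P_\lambda\|_2$ we thus have
\begin{equation}\label{eq:tau}
 \tau_0\le\tau_\lambda\le\Tr\mb P_\lambda\le\tilde p\,P^{\max}_{\mathcal K,\lambda}(\tI,I)^2,
 \qquad
 \tau_0=\max_{g\in\HH_I^\perp,\ \|g\|_\HH\le1}\|g(\tI)\|^2 .
\end{equation}

A \emph{quasitensor} $\ten T$ is an $m\times n$ array of functions $T_{ij}\in\HH$, with norm $\|\ten T\|_\HH^2=\sum_{i,j}\|T_{ij}\|_\HH^2$. Sampling gives the tabular tensors $\ten T_I$ and $\ten T_\tI$. We denote by $\mathcal M_\HH$ the set of quasitensors $[\![\ten G;\mb A,\mb B,\mb C]\!]$ with $\ten G\in\RR^{q\times r\times s}$ and $\mb C=[c_1\cdots c_s]$, $c_j\in\HH$. As in \eqref{eq:old}, $\|\mb C\|_\HH^2=\sum_j\|c_j\|_\HH^2$.

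\section{Weighted functional Tucker decomposition}\label{sec:wftd}

\subsection{Setup}

We call a number $t>0$ and a positive semidefinite matrix $\Om\in\RR^{p\times p}$ \emph{admissible} for $\tI$ if
\begin{equation}\label{eq:adm}
 \|f(\tI)\|^2\le t\,\|f\|_\HH^2+f(I)\tp\Om f(I)\qquad\text{for all }f\in\HH .
\end{equation}
The number $t$ will control the bias and the eigenvalues of $\Om$ will control the noise. Optimal recovery theory uses such inequalities with $\Om$ a multiple of the identity \cite{MM}. For a given $t$, one matrix makes all eigenvalues as small as possible at once. For $t>\tau_0$ define
\begin{equation}\label{eq:Q}
 \mb Q_t:=\mb K^{-1}\mb K_\times\tp\,(\mb I-\mb P_0/t)^{-1}\,\mb K_\times\mb K^{-1}-t\,\mb K^{-1},
 \qquad \Om_t:=(\mb Q_t)_+ ,
\end{equation}
where $(\cdot)_+$ replaces the negative eigenvalues by zero.

\begin{lemma}\label{lem:Q}
Let $t>\tau_0$. For every $\mb y\in\RR^p$,
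\[
 \max\big\{\|f(\tI)\|^2-t\|f\|_\HH^2:\ f\in\HH,\ f(I)=\mb y\big\}=\mb y\tp\mb Q_t\mb y,
\]
and the maximizer $f_{\mb y}$ depends linearly on $\mb y$. Hence $(t,\Om_t)$ is admissible, and if $(t,\Om)$ is admissible, then each ordered eigenvalue of $\Om$ is at least the corresponding eigenvalue of $\Om_t$.
\end{lemma}

\subsection{Optimization problem}

Given data $\ten Y\in\RR^{m\times n\times p}$, the \emph{weighted FTD} is a solution $\widehat{\ten T}$ of
\begin{equation}\label{eq:opt}
 \min_{\ten T\in\mathcal M_\HH}\ \big\|(\ten Y-\ten T_I)\bullet_3\Om^{1/2}\big\|^2+t\,\|\ten T\|_\HH^2 .
\end{equation}
The model class is that of \cite{SDI}, and the objective differs in two ways. The data term is weighted. The penalty acts on the whole quasitensor, like the constraint in \cite{Tang}, so it cannot be lowered by moving scale from the continuous factor into the core.

Projecting every $T_{ij}$ onto $\HH_I$ preserves $\ten T_I$ and the rank bounds and can only lower the penalty. We may thus assume that each entry has the form $\mb k(\cdot)\tp\mb w$. Put
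\begin{equation}\label{eq:SF}
 \mb S:=\mb K\Om\mb K+t\mb K,\qquad\mb F:=\mb S^{-1/2}\mb K\Om,\qquad\Psi\mb z:=\mb k(\cdot)\tp\mb S^{-1/2}\mb z .
\end{equation}
A mode-$3$ fiber $\mb y$ of the data contributes
\begin{equation}\label{eq:square}
 (\mb y-\mb K\mb w)\tp\Om(\mb y-\mb K\mb w)+t\,\mb w\tp\mb K\mb w
 =\|\mb F\mb y-\mb S^{1/2}\mb w\|^2+\mb y\tp(\Om-\mb F\tp\mb F)\mb y
\end{equation}
to the objective. Choosing $\mb w=\mb S^{-1/2}\mb F\mb y$ shows that $\mb F\tp\mb F\preceq\Om$. The identity also shows that the solutions of \eqref{eq:opt} are
\begin{equation}\label{eq:tab}
 \widehat{\ten T}=\widehat{\ten X}\bullet_3\Psi,\qquad
 \widehat{\ten X}\in\operatorname*{arg\,min}_{\ten U\in\mathcal M}\|\ten Z-\ten U\|,\qquad
 \ten Z:=\ten Y\bullet_3\mb F,
\end{equation}
where $\Psi$ is applied to each mode-$3$ fiber. A solution exists because $\mathcal M$ is closed. This reduction to an ordinary Tucker approximation is the half-smoothing device of functional data analysis \cite{Silverman,HSB}.

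\subsection{Algorithm}

Best Tucker approximation is NP-hard in general \cite{HL}. Algorithm~\ref{alg} replaces it by one sweep of higher-order orthogonal iteration \cite{DLDMV}. Including the computation of $\Om_t$, it takes $\mathcal O((p+\tilde p)^3+mnp(m+n+p))$ flops.

\begin{algorithm}[ht]
\caption{Weighted FTD for a $3$-way tensor with continuous third mode}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\ten Y$, $\mb K$, $(t,\Om)$, orthonormal $\mb A_0\in\RR^{m\times q}$ and $\mb B_0\in\RR^{n\times r}$
\STATE Form $\mb S$ and $\mb F$ by \eqref{eq:SF} and set $\ten Z\gets\ten Y\bullet_3\mb F$
\STATE $\mb U\gets\SVD_s\big((\ten Z\bullet_1\mb A_0\tp\bullet_2\mb B_0\tp)_{(3)}\big)$
\STATE $\mb A\gets\SVD_q\big((\ten Z\bullet_2\mb B_0\tp\bullet_3\mb U\tp)_{(1)}\big)$
\STATE $\mb B\gets\SVD_r\big((\ten Z\bullet_1\mb A\tp\bullet_3\mb U\tp)_{(2)}\big)$
\STATE $\ten G\gets\ten Z\bullet_1\mb A\tp\bullet_2\mb B\tp\bullet_3\mb U\tp$ and $\mb W\gets\mb S^{-1/2}\mb U$
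\RETURN $\widehat{\ten T}=[\![\ten G;\mb A,\mb B,\mb k(\cdot)\tp\mb W]\!]$
\end{algorithmic}
\end{algorithm}

Let $\ten T^*\in\mathcal M_\HH$ be the quasitensor to be recovered. We call $(\mb A_0,\mb B_0)$ a \emph{warm start} if
\[
 \|\mb A_0\tp\mb a\|^2\ge\tfrac12\|\mb a\|^2\quad\text{and}\quad\|\mb B_0\tp\mb b\|^2\ge\tfrac12\|\mb b\|^2
\]
for all $\mb a$ and $\mb b$ in the spans of the mode-$1$ and mode-$2$ fibers of $\ten T_I^*$, respectively. This asks for the discrete subspaces up to an angle of $45^\circ$.

The choice $\mb A_0=\SVD_q(\mb Y_{(1)})$, $\mb B_0=\SVD_r(\mb Y_{(2)})$ is a warm start whenever, for $i=1,2$, the nonzero singular values of $(\ten T_I^*)_{(i)}$ are at least $3\epsilon_i$, where $\epsilon_i=\|(\ten Y-\ten T^*_I)_{(i)}\|_2$. Indeed, Weyl's inequality gives $\|(\mb I-\mb A_0\mb A_0\tp)(\ten T^*_I)_{(1)}\|_2\le2\epsilon_1$, so $\|(\mb I-\mb A_0\mb A_0\tp)\mb a\|\le\frac23\|\mb a\|$, and likewise for $\mb B_0$. In particular, this choice is always a warm start for noiseless data.

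\subsection{Reconstruction error under subspace transfer}

The core and all three factors are unknown from now on. We work under the following conditions.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=(\Alph*)]
\item The kernel matrix $\mb K$ is positive definite.
\item The data are $\ten Y=\ten T^*_I+\ten D+\sigma\ten E$, where $\ten T^*\in\mathcal M_\HH$, $\|\ten D\|\le\delta$, the entries of $\ten E$ are independent standard Gaussian variables, and $\sigma,\delta\ge0$.
\end{enumerate}
\end{assumption}

The term $\ten D$ allows for misspecification. If the truth is not of low rank or not in $\HH$, then $\ten T^*$ can be any approximation to it from $\mathcal M_\HH$. The remainder on $I$ is then $\ten D$, and the norm of the remainder on $\tI$ is added to the bound below.

\begin{theorem}[Transfer reconstruction bound]\label{thm:upper}
Let Assumption~\ref{ass} hold, let $(t,\Om)$ be admissible for $\tI$, and let $u>0$. With probability at least $1-e^{-u}$, every solution of \eqref{eq:opt} satisfies
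\begin{equation}\label{eq:upper}
 \|\widehat{\ten T}_\tI-\ten T^*_\tI\|\le\sqrt t\,\|\ten T^*\|_\HH
 +4\Big(\delta\sqrt{\|\Om\|_2}+9\sigma\sqrt{V(\Om)}+\sigma\sqrt{2u\|\Om\|_2}\Big).
\end{equation}
On the same event, the output of Algorithm~\ref{alg} from any warm start, which may depend on the data, satisfies \eqref{eq:upper} with $6$ in place of $4$. The root mean squared error of a solution of \eqref{eq:opt} is at most the right-hand side of \eqref{eq:upper} with $u=0$.
\end{theorem}

To compare this with all other methods, fix $R>0$ and define the minimax transfer risk
\[
 \Risk:=\inf_{\widehat{\ten T}_\tI}\ \sup_{\substack{\ten T^*\in\mathcal M_\HH,\ \|\ten T^*\|_\HH\le R\\ \|\ten D\|\le\delta}}\EE\,\|\widehat{\ten T}_\tI-\ten T^*_\tI\|^2 .
\]
The infimum runs over all measurable functions of $\ten Y$ with values in $\RR^{m\times n\times\tilde p}$.

\begin{theorem}[Minimax transfer risk]\label{thm:minimax}
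Let Assumption~\ref{ass} hold. With $V$ from \eqref{eq:V} and $\Om_t$ from \eqref{eq:Q}, put
\[
 \Phi(t):=tR^2+\delta^2\|\Om_t\|_2+\sigma^2V(\Om_t),\qquad\Phi:=\inf_{t>\tau_0}\Phi(t).
\]
Then
\[
 \tfrac14\sqrt\Phi\ \le\ \sqrt{\Risk}\ \le\ 37\sqrt\Phi .
\]
The weighted FTD with parameters $(t,\Om_t)$ has worst-case root mean squared error at most $37\sqrt{\Phi(t)}$. If $\sigma=\delta=0$, then $\Risk=\Phi=\tau_0R^2$ exactly.
\end{theorem}

Lemma~\ref{lem:Q} and Theorem~\ref{thm:upper} are proved in Appendix~\ref{app:upper}, and Theorem~\ref{thm:minimax} in Appendix~\ref{app:lower}. Appendix~\ref{app:adapt} shows how to select $t$ from a grid without knowing $R$.

The three terms of $\Phi(t)$ are due to smoothing, misspecification and noise. The eigenvalues of $\Om_t$ measure how strongly noise in different directions of the continuous mode is amplified on the way from $I$ to $\tI$. The four parts of $V$ are the costs of the second factor, the first factor, the core and the continuous factor. Only the last part involves the whole spectrum. The dimensions $n$ and $m$ multiply just one and $\kappa$ eigenvalues, respectively, whereas treating the fibers separately leads to $mn\Tr\Om_t$. For $\mb K=\mb I$ and $\tI=I$ we have $\Om_t=(1-t)_+\mb I$, and letting $R\to\infty$ with $\delta=0$ recovers the tabular rate $\sigma^2(mq+nr+ps+qrs)$.

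Now take the noiseless data of \eqref{eq:old}. Algorithm~\ref{alg}, started from the SVDs of the data, has error at most $\sqrt t\,\|\ten T^*\|_\HH$ for every $t>\tau_0$. By \eqref{eq:tau} and $\|\ten T^*\|^2_\HH\le\mu_s\|\mb C^*\|_\HH^2$,
\begin{equation}\label{eq:compare}
 \sqrt{\tau_0}\,\|\ten T^*\|_\HH\le\sqrt{\tilde p\,\mu_s}\;P^{\max}_{\mathcal K,\lambda/\mu_1}(\tI,I)\,\|\mb C^*\|_\HH .
\end{equation}
As $t\downarrow\tau_0$, the new bound is therefore never larger than \eqref{eq:old}, although neither the core nor a factor is supplied and no condition on $\mu_1$ is imposed. The power matrix also gives the exact constants for the original update.

\begin{proposition}\label{prop:exact}
Let $\mb A,\mb B$ be orthonormal, let $\mb M=\mb G_{(3)}\mb G_{(3)}\tp$ have eigenvalues $0<\mu_1\le\dots\le\mu_s$, and let $\ten T^*=[\![\ten G;\mb A,\mb B,\mb C^*]\!]$. Let $\mb W$ solve the noiseless update equation $\mb K\mb W\mb M+\lambda\mb W=\mb C^*_I\mb M$ of \cite{SDI}, and put $\widehat{\mb C}=\mb k(\cdot)\tp\mb W$ and $\widehat{\ten T}=[\![\ten G;\mb A,\mb B,\widehat{\mb C}]\!]$. Then
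\[
 \max_{\|\mb C^*\|_\HH\le1}\|\widehat{\mb C}_\tI-\mb C^*_\tI\|^2=\tau_{\lambda/\mu_1},\qquad
 \max_{\|\mb C^*\|_\HH\le1}\|\widehat{\ten T}_\tI-\ten T^*_\tI\|^2=\max_{j\in[s]}\mu_j\tau_{\lambda/\mu_j}.
\]
\end{proposition}

\begin{proof}
As in \cite{SDI}, an orthogonal change of the columns preserves all norms and makes $\mb M$ diagonal. Then $\mb w_j=(\mb K+\lambda\mu_j^{-1}\mb I)^{-1}c_j^*(I)$, and the two squared errors are $\sum_j\|L_{\lambda/\mu_j}c_j^*\|^2$ and $\sum_j\mu_j\|L_{\lambda/\mu_j}c_j^*\|^2$. The operator $L_\lambda$ has finite rank and squared norm $\tau_\lambda$, which is nondecreasing in $\lambda$ by \eqref{eq:power}. Both maxima are attained by placing a leading singular function in a single column.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Sobolev kernels: Transfer from a coarse grid to a fine window}

The experiments in \cite{SDI} train on a coarse grid over the full range and test on a finer grid in a window. For Sobolev spaces, Theorem~\ref{thm:minimax} can be evaluated in this geometry. Define
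\[
 d(z):=nr+mr\min(z,\kappa)+qr\min(z,s)+sz .
\]

\begin{corollary}\label{cor:sob}
Let $\alpha\ge1$ be an integer and $\HH=H^\alpha(0,1)$, with $\|f\|_\HH^2=\int_0^1 \big(f^2+(f^{(\alpha)})^2\big)$. Let $I=\{h/p:h\in[p]\}$ with $p\ge2\alpha$. Let $\tI$ consist of the midpoints of $\tilde p$ equal cells of a window $[a,a+\ell]\subseteq[0,1]$, where $\ell\ge1/p$ and $\tilde p\ge2p\ell$. Up to factors depending only on $\alpha$,
\[
 \frac{\Risk}{\tilde p}\asymp\min\bigg\{R^2,\ \min_{1/p\le b\le1}\frac1{\max(\ell,b)}
 \Big(R^2b^{2\alpha}+\frac{\delta^2+\sigma^2d(\max(1,\ell/b))}{p}\Big)\bigg\}.
\]
Moreover, $\tau_0\asymp\tilde p\,p^{-2\alpha}/\ell$, while $\tilde p\,P^{\max}_{\mathcal K,\lambda}(\tI,I)^2\gtrsim\tilde p\,p^{1-2\alpha}$ for all $\lambda\ge0$.
\end{corollary}

The proof is in Appendix~\ref{app:sob}. The two sides of \eqref{eq:compare} thus differ here by a factor of order at least $\sqrt{p\ell}$, the square root of the number of design points in the window.

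\subsection{Gaussian kernel: Clustered transfer points}

Ridge regression is known to be suboptimal for some linear models under covariate shift \cite{LHL}. The same effect occurs for the update of \cite{SDI}, even with the true core and discrete factors.

Take $\mathcal K(x,x')=e^{-(x-x')^2/2}$ and $m=n=q=r=s=1$. For an integer $N\ge2$ let $p=N^2$, $R=1$, $\delta=0$ and $\sigma^2=1/N$. Choose $I=\{a,2a,\dots,pa\}$ and $\tI=I\cup\{a+j/a:j\in[N-1]\}$. As $a\to\infty$,
\[
 \mb K\to\mb I,\qquad\mb P_0\to\mb 0,\qquad\mb K_\times\tp\mb K_\times\to\diag(N,1,\dots,1),\qquad\mb Q_1\to\diag(N-1,0,\dots,0).
\]
Hence $\Phi(1)\to1+4(N-1)/N<5$. In this scalar case the update is kernel ridge regression with some parameter $\lambda\ge0$. Put $\rho=1/(1+\lambda)$. For the truth $\mathcal K(\cdot,a)$, its mean squared error converges, uniformly in $\lambda$, to
\[
 N(1-\rho)^2+\rho^2\,\frac{N+p-1}{N}\ \ge\ \frac N2 .
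\]
For large $a$, every fixed $\lambda$ therefore has worst-case risk at least $\sqrt p/3$, while the risk of the weighted FTD is bounded by an absolute constant.

\section{Conclusions}

We determined, up to absolute constants, the smallest worst-case error with which a low-rank quasitensor can be transferred from noisy samples to a new set of points. The geometry enters through the matrices $\Om_t$ and the multilinear structure through $V$. The optimal order is attained within the FTD model by weighting the data term.

Some questions remain. The constants in the noisy case are not optimized. The guarantee for Algorithm~\ref{alg} needs a warm start, and the conditional hardness results for tabular tensors \cite{ZX} suggest that efficient methods cannot always do without one. The optimal weight depends on $\tI$, so a new transfer domain calls for a new fit. Several continuous modes and unaligned samples are not covered.

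\appendix

\section{Reconstruction error under subspace transfer}\label{app:upper}

\subsection{Setup}

For a matrix $\mb X$, let $\|\mb X\|_{[j]}$ be the Euclidean norm of its $j$ largest singular values. It equals the maximum of $\|\mb U\tp\mb X\|$ over orthonormal $\mb U$ with $j$ columns, so it is a norm. For $\ten N\in\RR^{m\times n\times p}$ put
\[
 \xi(\ten N):=\max_{\ten U\in\mathcal M,\ \|\ten U\|\le1}\langle\ten N,\ten U\rangle
 =\max_{\mb A,\mb B,\mb U}\|\ten N\bullet_1\mb A\tp\bullet_2\mb B\tp\bullet_3\mb U\tp\|,
\]
where $\mb A,\mb B,\mb U$ are orthonormal with $q,r,s$ columns. This is also a norm, and $\xi(\ten N)\le\|\ten N\|$. We use two standard facts.
\begin{enumerate}[label=(G\arabic*)]
\item If $\boldsymbol\Gamma$ is a standard Gaussian matrix with $N$ columns and $\mb L$ is fixed, then $\EE\|\mb L\boldsymbol\Gamma\|_2\le\|\mb L\|+\sqrt N\|\mb L\|_2$. This is the Chevet--Gordon inequality \cite[Proposition~10.1]{HMT}.
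\item If $\varphi$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\EE e^{z(\varphi-\EE\varphi)}\le e^{z^2L^2/2}$ for all real $z$ \cite[Theorem~5.5]{BLM}. Hence $\varphi$ has variance at most $L^2$, and $\varphi\le\EE\varphi+L\sqrt{2u}$ with probability at least $1-e^{-u}$. For $N$ such functions, $\EE\max_i\varphi_i\le\max_i\EE\varphi_i+L\sqrt{2\log N}$.
\end{enumerate}
After proving Lemma~\ref{lem:Q}, we (i) reduce the transfer error to the error of the tabular problem \eqref{eq:tab}, (ii) bound that error by the $\xi$-norm of the filtered noise, and (iii) bound this norm in terms of $V$.

\subsection{The smallest admissible weight}

\begin{proof}[Proof of Lemma~\ref{lem:Q}]
The functions with $f(I)=\mb y$ are $f=\mb k(\cdot)\tp\mb K^{-1}\mb y+g$ with $g\in\HH_I^\perp$. Put $\mb v=\mb K_\times\mb K^{-1}\mb y$. Then $f(\tI)=\mb v+L_0g$ and $\|f\|_\HH^2=\mb y\tp\mb K^{-1}\mb y+\|g\|^2_\HH$, so
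\[
 \|f(\tI)\|^2-t\|f\|_\HH^2=\|\mb v\|^2-t\,\mb y\tp\mb K^{-1}\mb y+2\langle L_0^*\mb v,g\rangle_\HH-\langle g,(t-L_0^*L_0)g\rangle_\HH .
\]
Since $t>\tau_0$, the right-hand side is strictly concave in $g$. It is maximized at
\[
 g=(t-L_0^*L_0)^{-1}L_0^*\mb v=L_0^*(t\mb I-\mb P_0)^{-1}\mb v .
\]
This $g$ is linear in $\mb y$, and it lies in $\HH_I^\perp$ because $L_0$ vanishes on $\HH_I$. The maximum is
\[
 \mb v\tp\big[\mb I+\mb P_0(t\mb I-\mb P_0)^{-1}\big]\mb v-t\,\mb y\tp\mb K^{-1}\mb y=\mb y\tp\mb Q_t\mb y .
\]
Thus, for $\Om\succeq\mb 0$, the pair $(t,\Om)$ is admissible exactly when $\Om\succeq\mb Q_t$. The remaining claims follow from the monotonicity of ordered eigenvalues.
\end{proof}

\subsection{Reduction to a tabular tensor}

Write $\ten Z=\ten X+\ten N$, where $\ten X:=\ten T^*_I\bullet_3\mb F\in\mathcal M$ and $\ten N:=(\ten D+\sigma\ten E)\bullet_3\mb F$.

\begin{lemma}\label{lem:bias}
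Let $(t,\Om)$ be admissible. For any $\widehat{\ten X}\in\RR^{m\times n\times p}$ and $\widehat{\ten T}=\widehat{\ten X}\bullet_3\Psi$,
\[
 \|\widehat{\ten T}_\tI-\ten T^*_\tI\|\le\sqrt t\,\|\ten T^*\|_\HH+\|\widehat{\ten X}-\ten X\| .
\]
\end{lemma}

\begin{proof}
Let $\|f\|_\star^2$ denote the right-hand side of \eqref{eq:adm}. This is a Hilbert norm, and $\|\Psi\mb z\|_\star=\|\mb z\|$ by the definition of $\mb S$.

Fix $f\in\HH$. By \eqref{eq:square}, the function $g=\Psi\mb Ff(I)$ minimizes $\|\Om^{1/2}(f-g)(I)\|^2+t\|g\|_\HH^2$ over $\HH_I$, and hence over $\HH$. Differentiating in the direction $\eta=f-g$ gives $\eta(I)\tp\Om\,\eta(I)=t\langle g,\eta\rangle_\HH$. Therefore
\[
 \|\eta\|_\star^2=t\langle f,\eta\rangle_\HH\le\sqrt t\,\|f\|_\HH\|\eta\|_\star .
\]
For every $\mb z\in\RR^p$, admissibility now gives
\[
 \|(\Psi\mb z-f)(\tI)\|\le\|\Psi\mb z-f\|_\star\le\sqrt t\,\|f\|_\HH+\|\mb z-\mb Ff(I)\| .
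\]
Apply this to each mode-$3$ fiber and use the triangle inequality in $\RR^{m\times n}$.
\end{proof}

\subsection{Bounding the tabular error}

The next lemma is deterministic. Its second part follows the perturbation analysis of orthogonal iteration in \cite{ZX,LRYZ}.

\begin{lemma}\label{lem:det}
Every minimizer in \eqref{eq:tab} satisfies $\|\widehat{\ten X}-\ten X\|\le4\xi(\ten N)$. From a warm start, the tensor $\widehat{\ten X}=[\![\ten G;\mb A,\mb B,\mb U]\!]$ of Algorithm~\ref{alg} satisfies $\|\widehat{\ten X}-\ten X\|\le6\xi(\ten N)$.
\end{lemma}

\begin{proof}
Abbreviate $\xi=\xi(\ten N)$. In both cases $\widehat{\ten X}=\ten Z\bullet_1\Pi_1\bullet_2\Pi_2\bullet_3\Pi_3$ for orthogonal projectors $\Pi_i$ of ranks $q,r,s$. With $\Pi_i^\perp=\mb I-\Pi_i$, the difference $\Delta=\widehat{\ten X}-\ten X$ equals $\Delta_0-\Delta_1-\Delta_2-\Delta_3$, where
\begin{align*}
 \Delta_0&=\ten N\bullet_1\Pi_1\bullet_2\Pi_2\bullet_3\Pi_3,&
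 \Delta_1&=\ten X\bullet_1\Pi_1^\perp\bullet_3\Pi_3,\\
 \Delta_2&=\ten X\bullet_1\Pi_1\bullet_2\Pi_2^\perp\bullet_3\Pi_3,&
 \Delta_3&=\ten X\bullet_3\Pi_3^\perp .
\end{align*}
These four tensors are mutually orthogonal and lie in $\mathcal M$. For a minimizer, $\|\ten Z-\widehat{\ten X}\|\le\|\ten Z-\ten X\|$ implies
\[
 \|\Delta\|^2\le2\langle\ten N,\Delta\rangle\le2\xi\sum_{i=0}^3\|\Delta_i\|\le4\xi\|\Delta\| .
\]

For the algorithm we use a matrix inequality. Let $\mb Z=\mb X+\mb N$ with $\mb X$ of rank at most $j$, and let $\Pi$ project onto the range of $\SVD_j(\mb Z)$. By Weyl's inequality, the $(j+i)$th singular value of $\mb Z$ is at most the $i$th singular value of $\mb N$. Hence
\begin{equation}\label{eq:svd}
 \|\Pi^\perp\mb X\|=\|\Pi^\perp\mb X\|_{[j]}\le\|\Pi^\perp\mb Z\|_{[j]}+\|\mb N\|_{[j]}\le2\|\mb N\|_{[j]} .
\end{equation}
Apply this to the unfoldings in lines 2, 3 and 4, with $j=s,q,r$. Each noise part has $\|\cdot\|_{[j]}$-norm at most $\xi$, so
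\[
 \|\Delta_3\bullet_1\mb A_0\tp\bullet_2\mb B_0\tp\|\le2\xi,\qquad\|\Delta_1\bullet_2\mb B_0\tp\|\le2\xi,\qquad\|\Delta_2\|\le2\xi .
\]
A product in one mode does not enlarge the span of the fibers of another mode. By the warm start condition, each multiplication by $\mb A_0\tp$ or $\mb B_0\tp$ in this display thus retains at least half of the squared norm. This gives $\|\Delta_3\|^2\le16\xi^2$ and $\|\Delta_1\|^2\le8\xi^2$. Since $\|\Delta_0\|\le\xi$, we obtain $\|\Delta\|^2\le29\xi^2$.
\end{proof}

\subsection{Bounding the noise}

A union bound over both discrete factors would produce the term $mq\,\omega_1$, which can be much larger than $V(\Om)$. We avoid it by treating the $\kappa$ noisiest directions separately.

\begin{lemma}\label{lem:noise}
If $\mb F\in\RR^{p\times p}$ and $\mb F\tp\mb F\preceq\Om$, then $\big(\EE\,\xi(\ten E\bullet_3\mb F)\big)^2\le75\,V(\Om)$.
\end{lemma}

\begin{proof}
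Since $V(\mb F\tp\mb F)\le V(\Om)$, we may assume $\Om=\mb F\tp\mb F$. Both $\xi$ and the law of $\ten E$ are invariant under orthogonal maps in the third mode, so we may also assume $\mb F=\diag(\sqrt{\omega_1},\dots,\sqrt{\omega_p})$. Write $\mb F=\mb F_1+\mb F_2$, where $\mb F_1$ keeps the first $\kappa$ diagonal entries.

\emph{The leading directions.} The $\xi$-norm of a tensor is at most $\sqrt r$ times the spectral norm of its mode-$2$ unfolding. For $\ten E\bullet_3\mb F_1$, the transpose of this unfolding is $(\mb F_1\otimes\mb I_m)\mb E_{(2)}\tp$. By (G1),
\begin{equation}\label{eq:head}
 \EE\,\xi(\ten E\bullet_3\mb F_1)\le\sqrt r\,\big(\sqrt m\,\|\mb F_1\|+\sqrt{n\omega_1}\big)=\sqrt{v_2}+\sqrt{v_1}\le\sqrt{2(v_1+v_2)} .
\end{equation}

\emph{The remaining directions.} Let $\varphi(\mb A,\mb B)=\|\mb F_2\mb E_{(3)}(\mb B\otimes\mb A)\|_{[s]}$. Its maximum over orthonormal $\mb A,\mb B$ is $\varphi^*:=\xi(\ten E\bullet_3\mb F_2)$. For a fixed orthonormal pair, $\varphi$ is $\sqrt{\omega_{\kappa+1}}$-Lipschitz in $\ten E$, and $\boldsymbol\Gamma=\mb E_{(3)}(\mb B\otimes\mb A)$ is a standard Gaussian $p\times qr$ matrix. Bound the contribution of the first $s$ rows of $\mb F_2\boldsymbol\Gamma$ by their Frobenius norm, and that of the other rows by $\sqrt s$ times their spectral norm. By (G1),
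\[
 \EE\,\varphi(\mb A,\mb B)\le\sqrt{v_3}+\sqrt s\,\big(\sqrt{\Tr\Om}+\sqrt{qr\,\omega_{s+1}}\big)\le2\sqrt{v_3}+\sqrt{v_4} .
\]

By comparison of volumes, the sets of orthonormal $\mb A$ and $\mb B$ contain $\frac14$-nets in the spectral norm with at most $9^{mq}$ and $9^{nr}$ elements. For arbitrary matrices of these sizes, QR factorization shows that $\varphi(\mb A,\mb B)\le\|\mb A\|_2\|\mb B\|_2\,\varphi^*$. As $\varphi$ is a seminorm in each argument, replacing a maximizing pair by nearest net points loses at most $\varphi^*/2$. So $\varphi^*$ is at most twice the maximum over the nets, and (G2) gives
\[
 \EE\varphi^*\le4\sqrt{v_3}+2\sqrt{v_4}+2\sqrt{2\log9\,(mq+nr)\,\omega_{\kappa+1}} .
\]
From $q\le2r\kappa$ we get $mq\,\omega_{\kappa+1}\le2v_2$, and so $(mq+nr)\omega_{\kappa+1}\le2(v_1+v_2)$. Adding \eqref{eq:head} and using $\sqrt2+4\sqrt{\log9}<7.4$, we obtain
\[
 \EE\,\xi(\ten E\bullet_3\mb F)\le7.4\sqrt{v_1+v_2}+4\sqrt{v_3}+2\sqrt{v_4}\le\sqrt{75\,V(\Om)}
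\]
by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Full tensor bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\zeta=\xi(\ten E\bullet_3\mb F)$. Since $\mb F\tp\mb F\preceq\Om$, we have $\xi(\ten N)\le\delta\sqrt{\omega_1}+\sigma\zeta$. Lemmas~\ref{lem:bias} and~\ref{lem:det} give
\[
 \|\widehat{\ten T}_\tI-\ten T^*_\tI\|\le\sqrt t\,\|\ten T^*\|_\HH+c\,(\delta\sqrt{\omega_1}+\sigma\zeta),
\]
with $c=4$ for a solution of \eqref{eq:opt} and $c=6$ for the algorithm. The variable $\zeta$ is $\sqrt{\omega_1}$-Lipschitz in $\ten E$. By Lemma~\ref{lem:noise} and (G2), $\zeta\le9\sqrt{V(\Om)}+\sqrt{2u\omega_1}$ with probability at least $1-e^{-u}$, and $\EE\zeta^2\le75V(\Om)+\omega_1\le81V(\Om)$. The first estimate gives \eqref{eq:upper}. The second gives the mean squared bound by Minkowski's inequality.
\end{proof}

\subsection{Choice of the regularization parameter}\label{app:adapt}

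Suppose that $\sigma$ and $\delta$ are known but $\|\ten T^*\|_\HH$ is not. We apply the selection method of Goldenshluger and Lepski \cite{GL}. Fix $\tau_0<t_1<\dots<t_M$. Let $\widehat{\ten T}^i$ solve \eqref{eq:opt} with $(t_i,\Om_{t_i})$, and write the right-hand side of \eqref{eq:upper}, with $u+\log M$ in place of $u$, as $B_i=\sqrt{t_i}\|\ten T^*\|_\HH+b_i$. By Lemma~\ref{lem:Q}, $\mb Q_t$ is nonincreasing in $t$, so the known numbers $b_i$ are nonincreasing. Let $\hat\imath$ minimize
\[
 c_i:=2b_i+\max_{j\le i}\big(\|\widehat{\ten T}^i_\tI-\widehat{\ten T}^j_\tI\|-2b_j\big)_+ .
\]
By construction, $\|\widehat{\ten T}^i_\tI-\widehat{\ten T}^j_\tI\|\le c_i+c_j$ for all $i,j$. With probability at least $1-e^{-u}$ all $M$ error bounds hold, and then $c_i\le2B_i$. On that event
\[
 \|\widehat{\ten T}^{\hat\imath}_\tI-\ten T^*_\tI\|\le\min_i\,(B_i+2c_i)\le5\min_iB_i .
\]

\section{Minimax transfer risk}\label{app:lower}

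We prove Theorem~\ref{thm:minimax}. By Lemma~\ref{lem:Q}, Theorem~\ref{thm:upper} and the Cauchy--Schwarz inequality, the weighted FTD with $(t,\Om_t)$ has risk at most $(1+4^2+36^2)\Phi(t)\le37^2\Phi(t)$. If $\sigma=\delta=0$, its risk is at most $tR^2$. It remains to prove the lower bounds. We embed diagonal sequence models in $\mathcal M_\HH$ and apply the classical hypercube method to them, as in \cite{DLM}.

\subsection{Functions that vanish on the design set}

Let $g\in\HH_I^\perp$ with $\|g\|_\HH\le R$. The two quasitensors whose only nonzero entry is $T_{11}=\pm g$ give the same data distribution when $\ten D=0$. By the parallelogram law, any estimator has risk at least $\|g(\tI)\|^2$ at one of them. By \eqref{eq:tau},
\begin{equation}\label{eq:low0}
 \Risk\ge\tau_0R^2 .
\end{equation}
This settles the case $\sigma=\delta=0$.

\subsection{Decoupling the continuous mode}

Fix $t>\tau_0$, and let $\omega_h$ and $v_1,\dots,v_4$ refer to $\Om_t$. We will show that
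\begin{equation}\label{eq:low}
 \Risk\ge\min(tR^2,\delta^2\omega_1)\qquad\text{and}\qquad\Risk\ge e^{-1}\min(tR^2,\sigma^2v_l),\quad l\in[4].
\end{equation}
This is trivial if $\Om_t=\mb 0$, so let the range $U$ of $\Om_t$ have dimension $N\ge1$. For $\mb y\in U$, Lemma~\ref{lem:Q} gives
\[
 \|f_{\mb y}(\tI)\|^2=t\|f_{\mb y}\|_\HH^2+\mb y\tp\Om_t\mb y .
\]
The left-hand side is a quadratic form on $U$ that dominates each term on the right. Diagonalize it in an orthonormal basis $\mb u_1,\dots,\mb u_N$ of $U$, with eigenvalues $\gamma_1\ge\dots\ge\gamma_N$. Then $\gamma_h\ge\omega_h>0$. With $f_h:=f_{\mb u_h}$, the vectors $f_h(\tI)$ are orthogonal, and every $f=\sum_h\theta_hf_h$ satisfies
\begin{equation}\label{eq:diag}
 f(I)=\sum_h\theta_h\mb u_h,\qquad t\|f\|_\HH^2\le\|f(\tI)\|^2=\sum_h\gamma_h\theta_h^2 .
\end{equation}

\subsection{Bounded perturbations}

Let $\theta^2=\min(\delta^2,tR^2/\gamma_1)$. Take the two quasitensors whose only nonzero entry is $T_{11}=\pm\theta f_1$, each with $\ten D=-\ten T_I$. By \eqref{eq:diag}, they satisfy $\|\ten T\|_\HH\le R$ and $\|\ten D\|\le\delta$. Both give $\ten Y=\sigma\ten E$. As before, $\Risk\ge\gamma_1\theta^2$, which proves the first part of \eqref{eq:low}.

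\subsection{Gaussian noise}

We may assume $\sigma>0$. Choose a set $\Sigma\subseteq[q]\times[r]$ of $s$ elements and consider the index sets
\[
 \Lambda_1=[r]\times[n]\times[1],\quad\Lambda_2=[m]\times[r]\times[\kappa],\quad\Lambda_3=[q]\times[r]\times[s],\quad\Lambda_4=\Sigma\times[p].
\]
Tensors supported on these sets have multilinear ranks at most $(r,r,1)$, $(r\kappa,r,\kappa)$, $(q,r,s)$ and $(q,r,s)$, respectively. By \eqref{eq:ranks}, they all lie in $\mathcal M$. Fix $l\in[4]$ and put
\[
 \Lambda=\{(i,j,h)\in\Lambda_l:h\le N\},\qquad\bar v=\sum_{(i,j,h)\in\Lambda}\gamma_h\ge v_l,\qquad a=\min\big(\sigma,\sqrt{tR^2/\bar v}\big).
\]
Draw $\theta_{ijh}=\pm a$ independently and uniformly on $\Lambda$, set $\theta_{ijh}=0$ elsewhere, and let $T^*_{ij}=\sum_h\theta_{ijh}f_h$ and $\ten D=0$. Then $\ten T^*\in\mathcal M_\HH$, and $\|\ten T^*\|_\HH^2\le a^2\bar v/t\le R^2$ by \eqref{eq:diag}.

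Complete the $\mb u_h$ to an orthonormal basis of $\RR^p$ and expand the mode-$3$ fibers of $\ten Y$ in it. The data then consist of one independent $\mathcal N(\theta_{ijh},\sigma^2)$ observation for each index in $\Lambda$, together with independent pure noise. Given an estimator, let $\hat\theta_{ijh}$ be the inner product of its $(i,j)$ fiber with $f_h(\tI)/\gamma_h$. By Bessel's inequality,
\[
 \|\widehat{\ten T}_\tI-\ten T^*_\tI\|^2\ge\sum_{(i,j,h)\in\Lambda}\gamma_h(\hat\theta_{ijh}-\theta_{ijh})^2 .
\]
By independence, the posterior of $\theta_{ijh}$ depends only on its own observation. Let $\phi_\pm$ be the densities of $\mathcal N(\pm a,\sigma^2)$. The Bayes risk of one coordinate is
\[
 \int\min_z\frac{\phi_+\,(z-a)^2+\phi_-\,(z+a)^2}{2}
 =a^2\!\int\frac{2\phi_+\phi_-}{\phi_++\phi_-}
 \ge a^2\Big(\int\sqrt{\phi_+\phi_-}\Big)^2=a^2e^{-a^2/\sigma^2}\ge\frac{a^2}{e},
\]
where the first inequality is Cauchy--Schwarz. Summing gives $\Risk\ge a^2\bar v/e$, which proves the second part of \eqref{eq:low}.

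\subsection{Full lower bound}

The risk $\Risk$ is finite by the upper bound. Take any $t>e\,\Risk/R^2$. Then $t>\tau_0$ by \eqref{eq:low0}, so \eqref{eq:low} applies. Because $tR^2>e\,\Risk$, none of the minima in \eqref{eq:low} can equal $tR^2$. Hence $\delta^2\omega_1\le\Risk$ and $\sigma^2v_l\le e\,\Risk$ for all $l$, and
\[
 \Phi\le\Phi(t)\le tR^2+(1+4e)\Risk .
\]
Letting $t\downarrow e\,\Risk/R^2$ gives $\Phi\le(1+5e)\Risk\le16\,\Risk$. This proves Theorem~\ref{thm:minimax}.\qed

\section{Sobolev kernels}\label{app:sob}

We prove Corollary~\ref{cor:sob}. All implied constants depend only on $\alpha$. Put $\ell_b=\max(\ell,b)$ and
\[
 \beta(b)=\frac{R^2b^{2\alpha}}{\ell_b},\qquad\nu(b)=\frac{\delta^2+\sigma^2d(\ell_b/b)}{p\,\ell_b}.
\]
The claim is $\Risk\asymp\tilde p\min\{R^2,\min_b(\beta+\nu)\}$. Note that $V(\Om)=\omega\,d(j)$ if $\Om$ is $\omega$ times an orthogonal projector of rank $j\ge1$, and that $d(cz)\le c\,d(z)$ for $c\ge1$.

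\paragraph{Upper bound}
The zero estimator has risk $\lesssim\tilde pR^2$ by the Sobolev embedding. Raising $b\in[1/p,2\alpha/p]$ to $2\alpha/p$ increases $\beta+\nu$ by at most a constant factor, so let $b\ge2\alpha/p$. Cover the window by $\lceil\ell/b\rceil$ closed intervals $J\subseteq[0,1]$ of length $b$, with no point in more than three of them. Each $J$ contains between $pb/2$ and $2pb$ design points and at most $2\tilde pb/\ell_b$ transfer points.

The set $I\cap J$ contains $N=\lfloor|I\cap J|/\alpha\rfloor\asymp pb$ disjoint progressions of $\alpha$ points with step $N/p\asymp b$. Lagrange interpolation on each of them, followed by averaging, shows that every polynomial $g$ of degree less than $\alpha$ satisfies
\[
 \max_Jg^2\lesssim\frac1{pb}\sum_{x\in I\cap J}g(x)^2 .
\]
Let $\Pi_J$ be the orthogonal projector of $\RR^p$ onto the samples of such polynomials on $I\cap J$, extended by zero. If $g$ is a Taylor polynomial of $f\in\HH$ of degree $\alpha-1$ on $J$, then $\max_J(f-g)^2\le b^{2\alpha-1}\int_J(f^{(\alpha)})^2$. Since $\Pi_J$ fixes the samples of $g$, it follows that
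\[
 \max_Jf^2\lesssim b^{2\alpha-1}\int_J(f^{(\alpha)})^2+\frac{\|\Pi_Jf(I)\|^2}{pb}.
\]
Summing over the transfer points gives an admissible pair
\[
 t=\frac{C\tilde p\,b^{2\alpha}}{\ell_b},\qquad\Om=\frac{C\tilde p}{p\,\ell_b}\sum_J\Pi_J .
\]
The sum of projectors has norm at most $3$ and rank at most $\alpha\lceil\ell/b\rceil$. Theorem~\ref{thm:upper} yields $\Risk\lesssim\tilde p\,(\beta(b)+\nu(b))$.

\paragraph{The power matrix}
Fix a smooth $\psi$ with $0\le\psi\le1$, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Put $\vartheta=p\ell/\tilde p\le\frac12$. Summing a geometric series gives
\[
 \Big|\sum_{x\in\tI}\cos(2\pi px)\Big|\le\frac1{\sin\pi\vartheta}\le\frac1{2\vartheta}\le\frac{\tilde p}2,
 \qquad\text{so}\qquad\sum_{x\in\tI}\sin^2(\pi px)\ge\frac{\tilde p}4 .
\]
The function $\sin(\pi px)\psi((x-a)/\ell)$ vanishes on $I$ and has squared norm $\lesssim\ell p^{2\alpha}$. Hence $\tau_0\gtrsim\tilde p\,p^{-2\alpha}/\ell$. The reverse inequality is the upper bound above with $\sigma=\delta=0$, combined with \eqref{eq:low0}.

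Next choose $\tilde x\in\tI$ with $\sin^2(\pi p\tilde x)\ge\frac14$. The function $\sin(\pi px)\psi(p(x-\tilde x))$ vanishes on $I$ and has squared norm $\lesssim p^{2\alpha-1}$. The diagonal entry of $\mb P_\lambda=L_\lambda L_\lambda^*$ at $\tilde x$ is therefore $\gtrsim p^{1-2\alpha}$ for every $\lambda\ge0$.

\paragraph{Lower bound}
Fix $b\in[1/p,1]$ and let $j=\lceil\ell/(4b)\rceil\ge\ell_b/(4b)$. The functions $\psi_i(x)=\psi((x-a)/b-4i)$, $0\le i<j$, have disjoint supports and are centered in the window. They satisfy
\[
 \|\psi_i(\tI)\|^2\ge\frac{\tilde p\,b}{2\ell_b},\qquad\|\psi_i\|_\HH^2\lesssim b^{1-2\alpha},\qquad\|\psi_i(I)\|^2\le5pb .
\]
Every $f$ in their span thus obeys $\|f(\tI)\|^2\ge t_0\|f\|_\HH^2+\omega\|f(I)\|^2$, with $t_0=c\,\tilde p\,b^{2\alpha}/\ell_b$ and $\omega=c\,\tilde p/(p\ell_b)$.

If $\tau_0<t\le t_0$, then by \eqref{eq:tau} no nonzero $f$ in the span vanishes on $I$. By Lemma~\ref{lem:Q}, $\mb y\tp\mb Q_t\mb y\ge\omega\|\mb y\|^2$ on a subspace of dimension $j$, and so $\Phi(t)\ge\omega(\delta^2+\sigma^2d(j))$. If $t>t_0$, then $\Phi(t)\ge t_0R^2$. Together,
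\[
 \Phi\gtrsim\tilde p\,\min(\beta(b),\nu(b))\qquad\text{for all }b\in[1/p,1].
\]
Both $\beta$ and $\nu$ are continuous. If they agree at some $b$, we use that $b$. If $\beta<\nu$ throughout, then $b=1$ gives $\Phi\gtrsim\tilde pR^2$. If $\beta>\nu$ throughout, then $\Phi\ge\tau_0R^2\gtrsim\tilde p\,\beta(1/p)\ge\frac12\tilde p\,(\beta+\nu)(1/p)$. In each case Theorem~\ref{thm:minimax} gives the claimed lower bound.\qed

\end{document}
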